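# Distribution-free improvement of the inverse sample covariance matrix under an Efron-Morris type loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $\Sigma^{-1}$ from $n$ independent observations in $\mathbb R^p$ with an invertible second moment matrix $\Sigma$ and otherwise unknown distributions. The loss is $\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^2\}$, where $S$ is the matrix of sums of squares and products. Let $r=\min(n,p)\ge2$. When the observations are almost surely in general position, the best multiple of the Moore-Penrose inverse $S^+$ is $\max(n,p)S^+$, and an explicit estimator lowers its risk by at least $r(r^2-1)/3$. No estimator can guarantee more, even for Gaussian data. A variant secures half of this gain without general position. When $n\ge p$, no function of $S$ alone has a positive gain uniformly over distributions with a density. Finally, when $n/p\to\gamma\in(1,\infty)$, one data-driven estimator keeps the optimal gain to first order under all distributions in general position. The same estimator asymptotically matches every bounded continuous eigenvalue shrinkage rule for well-conditioned data with i.i.d. nonatomic sub-Gaussian components.

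*AMS 2010 subject classifications:* 62H12, 62C20, 62G05.

*Key words and phrases:* precision matrix, data-based loss, Stein-Haff type identity, distribution-free domination, nonlinear shrinkage.

## 1 Introduction

Exact domination results for precision matrices were first obtained under the Wishart distribution, by Efron and Morris [9], Haff [12] and Dey [7] for an invertible $S$ and by Kubokawa and Srivastava [15] for a singular one. Much of the later work asks how far such results depend on normality. Kubokawa and Srivastava [14], for $\Sigma$, and Fourdrinier, Mezoued and Wells [11], for $\Sigma^{-1}$, treated an elliptically distributed data matrix. Boukehil, Fourdrinier, Mezoued and Strawderman [4] treated scale mixtures of Wishart matrices under the losses $L_k=\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}$. In these models the whole sample shares one radial variable, so the observations are independent only when they are Gaussian.

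For independent non-Gaussian observations, the nonlinear shrinkage theory of Ledoit and Péché [16], Ledoit and Wolf [17] and Bodnar, Derumigny and Parolya [2] gives asymptotic optimality under moment and structural assumptions. For a mean vector, Fathi et al. [10] relax normality through Stein kernels and zero bias distributions.

We show that, under the loss $L_2$, the full Gaussian guarantee survives without any model for the distribution. We observe

$$x_i=V^{1/2}y_i,\qquad E[y_iy_i^\top]=\Sigma>0,\qquad i=1,\dots,n, \tag{1.1}$$

where $V,y_1,\dots,y_n$ are independent, $V>0$ and $E[V]=1$. The main case is $V=1$, and the $y_i$ need not have the same distribution. Gaussian $y_i$ give the model of [4]. Put

$$S=\sum_{i=1}^n x_ix_i^\top,\qquad \Omega=\Sigma^{-1},\qquad r=n\wedge p,\qquad a^*=n\vee p .$$

The sample is in *general position* if, almost surely, any $r$ of the $x_i$ are linearly independent. This holds whenever the $y_i$ have densities.

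Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The loss is

$$L_2(\hat\Omega)=\mathrm{tr}\{(\hat\Omega-\Omega)^2S^2\}=\|(\hat\Omega-\Omega)S\|^2, \tag{1.2}$$

with risk $R(\hat\Omega)$. We compare estimators with $a^*S^+$ through

$$\Delta(\hat\Omega)=E[L_2(\hat\Omega)-L_2(a^*S^+)].$$

This is the difference of the risks when $R(a^*S^+)$ is finite. For the estimators we construct, the integrand is integrable under (1.1) alone.

The basic construction is simple. Apply the Gram-Schmidt process to the observations $x_1,\dots,x_r$, and give the $j$th direction the weight $n+p+1-2j$. After a symmetrization, this yields an estimator with

$$\Delta\le-\frac{r(r^2-1)}3$$

under every distribution in general position. We prove that the constant is optimal. We also show that, in large dimensions with $n/p\to\gamma>1$ and $V=1$, the weights can be learned from the data without losing this guarantee to first order.

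The weights are those of James and Stein [13]. Takemura [20] averaged their estimator over uniformly distributed bases, whereas our bases are generated by the observations. Other distribution-free formulas for $S^{-1}$, obtained from subsamples or by leaving one observation out, appear in Dereziński and Warmuth [6] and Mourtada [18].

Section 2 gives a substitute for the Stein-Haff identity and an unbiased estimator of $\Delta$. Section 3 identifies the reference estimator. Section 4 contains the domination theorem, the lower bounds and the data-driven estimator. Examples and remarks follow in Sections 5 and 6, and the longer proofs are in the Appendix.

## 2 A distribution-free expression for the risk difference

For $A\subset\{1,\dots,n\}$, let $P_A$ be the orthogonal projector onto the span of $\{x_i:i\in A\}$, and let $Q_A=I_p-P_A$.

**Lemma 2.1 (Stein-Haff type identity).** *Under (1.1), if $|A|=m$, then*

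$$E[\mathrm{tr}\{P_A\Omega S\}]=mp+(n-m)\,E[\mathrm{rank}\,P_A].$$

*Proof.* We have $\mathrm{tr}\{P_A\Omega S\}=V\sum_i y_i^\top\Omega P_Ay_i$, and $P_A$ does not depend on $V$. If $i\in A$, then $P_Ay_i=y_i$ and $E[y_i^\top\Omega y_i]=p$. If $i\notin A$, then $y_i$ is independent of $P_A$, so the corresponding term has mean $E[\mathrm{tr}\{\Omega P_A\Sigma\}]=E[\mathrm{rank}\,P_A]$. $\square$

To use the lemma, we want to add a combination of projectors to $\hat\Omega S$ while keeping $\hat\Omega$ symmetric. Write $S=H_1LH_1^\top$, where $L=\mathrm{diag}(l_i)$ contains the positive eigenvalues and $H_1$ has orthonormal columns. For a symmetric $\Psi$ whose range lies in that of $S$, define

$$\mathcal G(\Psi)=H_1\left(\frac{l_i+l_j}{l_i^2+l_j^2}\,(H_1^\top\Psi H_1)_{ij}\right)_{i,j}H_1^\top. \tag{2.1}$$

This map is linear and $\mathcal G(SS^+)=S^+$.

**Lemma 2.2.** *We have $\|\mathcal G(\Psi)S\|\le\|\Psi\|$ and*

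$$L_2\big(a^*S^++\mathcal G(\Psi)\big)-L_2(a^*S^+)=\|\mathcal G(\Psi)S\|^2-2\big(\mathrm{tr}\{\Psi\Omega S\}-a^*\,\mathrm{tr}\,\Psi\big). \tag{2.2}$$

*If $\Psi$ is positive semidefinite, so is $\mathcal G(\Psi)$.*

*Proof.* The matrix $K=\mathcal G(\Psi)$ satisfies $KS^2+S^2K=\Psi S+S\Psi$. Hence, for every symmetric $M$,

$$\langle KS,MS\rangle=\tfrac12\mathrm{tr}\{M(KS^2+S^2K)\}=\tfrac12\mathrm{tr}\{M(\Psi S+S\Psi)\}=\langle\Psi,MS\rangle .$$

Taking $M=K$ and using the Cauchy-Schwarz inequality gives the norm bound. Taking $M=\Omega-a^*S^+$ gives (2.2).

For positivity we use a positive definite function, as in [1]. With $t=\log l_i-\log l_j$,

$$\frac{l_i+l_j}{l_i^2+l_j^2}=\frac1{\sqrt{l_il_j}}\,\frac{\cosh(t/2)}{\cosh t}.$$

The Fourier transform of $\cosh(t/2)/\cosh t$ is $\sqrt2\,\pi\cosh(\pi s/2)/\cosh(\pi s)>0$. The multipliers in (2.1) therefore form a positive semidefinite matrix, and the Schur product theorem applies. $\square$

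For $1\le m\le r-1$, set

$$\bar P_m=\binom nm^{-1}\sum_{|A|=m}P_A,\qquad D_m=\bar P_m-\frac mr\,SS^+,\qquad b_m=m(r-m).$$

For $c\in\mathbb R^{r-1}$, consider the estimator

$$\hat\Omega_c=a^*S^++\mathcal G(\Psi_c),\qquad \Psi_c=\sum_{m=1}^{r-1}c_mD_m. \tag{2.3}$$

**Theorem 2.1.** *Assume (1.1) and general position. For every fixed $c$,*

$$\delta(c)=\|\mathcal G(\Psi_c)S\|^2-2\,b^\top c$$

*is an unbiased estimator of $\Delta(\hat\Omega_c)$. It is bounded above by*

$$J(c)=\|\Psi_c\|^2-2\,b^\top c .$$

*Moreover, $E[\mathrm{tr}\{\Psi_c\Omega S\}]=b^\top c$.*

*Proof.* General position gives $\mathrm{tr}\,D_m=0$. Since $E[\mathrm{tr}\{\Omega S\}]=np=a^*r$ and $n+p=a^*+r$, Lemma 2.1 gives

$$E[\mathrm{tr}\{D_m\Omega S\}]=m(n+p-m)-ma^*=b_m .$$

Now apply Lemma 2.2. $\square$

The statistic $\delta(c)$ involves no feature of the unknown distributions, and it has the same form whether $S$ is invertible or singular.

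## 3 Reference estimators

**Proposition 3.1.** *Under (1.1) and general position, $\Delta(aS^+)=r(a-a^*)^2$ for every constant $a$.*

*Proof.* We have $L_2(aS^+)-L_2(0)=a^2r-2a\,\mathrm{tr}\{\Omega S\}$, whose mean is $r(a^2-2aa^*)$. $\square$

Thus the optimal constant found for $k=2$ in [4] is optimal throughout this model. For $n\ge p$, the reference estimator is the inverse of the sample covariance matrix $S/n$.

**Comment.** No other loss $L_k$ has a distribution-free optimal constant. By formula (3.3) of [4], the optimal constant at a given $\Sigma$ in a Wishart mixture is proportional to $E[V^{k-1}]/E[V^{k-2}]$. The normalization $E[V]=1$ determines this ratio only when $k=2$.

## 4 Improved estimators

### 4.1 The optimal uniform improvement

Let $c^*=(2,\dots,2)$ and $\hat\Omega^*=\hat\Omega_{c^*}$. For samples that may not be in general position, put $\psi_j=(r+1-2j)_+$ and

$$\hat\Omega^{**}=a^*S^++\mathcal G\Big(\sum_{m=1}^{r-1}(\psi_m-\psi_{m+1})\bar P_m\Big).$$

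**Theorem 4.1.** *Assume (1.1) and $r\ge2$.*

*(a) If the sample is in general position, then*

$$\Delta(\hat\Omega^*)\le-\frac{r(r^2-1)}3,$$

*and, in the Löwner order, $(|n-p|+1)S^+\le\hat\Omega^*\le(n+p-1)S^+$.*

*(b) With no further assumption, and in particular for discrete distributions, $\Delta(\hat\Omega^{**})\le-r(r^2-1)/6$.*

*Proof.* (a) Order the sample in any way. Let $P_{[m]}$ be the projector for the first $m$ observations, and let $q_1,\dots,q_r$ be the Gram-Schmidt vectors of the first $r$. Then

$$2\sum_{m=1}^{r-1}\Big(P_{[m]}-\frac mrSS^+\Big)=\sum_{j=1}^r(r+1-2j)\,q_jq_j^\top. \tag{4.1}$$

The squared norm of this matrix is $\sum_j(r+1-2j)^2=r(r^2-1)/3$, and $\Psi_{c^*}$ is its average over all orderings. Also $b^\top c^*=2\sum_m m(r-m)=r(r^2-1)/3$. By convexity of the squared norm,

$$J(c^*)\le-\frac{r(r^2-1)}3\quad\text{almost surely}, \tag{4.2}$$

and Theorem 2.1 gives the risk bound. By (4.1), $\Psi_{c^*}$ lies between $-(r-1)SS^+$ and $(r-1)SS^+$. The order bounds follow from Lemma 2.2.

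(b) Put $e_m=\psi_m-\psi_{m+1}\ge0$ and $\Psi=\sum_me_m\bar P_m$. For each ordering,

$$\Big\|\sum_me_mP_{[m]}\Big\|^2=\sum_{m,m'}e_me_{m'}\,\mathrm{rank}\,P_{[m\wedge m']}\le\sum_{m,m'}e_me_{m'}(m\wedge m')=\sum_j\psi_j^2 .$$

Hence $\|\Psi\|^2\le\sum_j\psi_j^2$. Since $n-m-a^*\le0$, Lemma 2.1 gives, for $|A|=m$,

$$E[\mathrm{tr}\{P_A\Omega S\}-a^*\mathrm{tr}\,P_A]=mp+(n-m-a^*)E[\mathrm{rank}\,P_A]\ge m(r-m).$$

Because $m(r-m)=\sum_{j\le m}(r+1-2j)$, we have $\sum_me_m\,m(r-m)=\sum_j\psi_j^2$. By (2.2), $\Delta(\hat\Omega^{**})\le-\sum_j\psi_j^2=-r(r^2-1)/6$. $\square$

**Comment.** The proofs of Theorems 2.1 and 4.1 are unchanged if $\bar P_m$ is the average of $P_{[m]}$ over any collection of orderings chosen independently of the data. One ordering is enough. In general position, the estimator then costs one QR decomposition and one eigendecomposition.

The next theorem, proved in Appendix A.1, shows that knowing the data to be Gaussian would not improve the guarantee. It also shows that information beyond $S$ is needed when $n\ge p$.

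**Theorem 4.2.** *Let the observations be i.i.d., with $V=1$.*

*(a) For every estimator $\hat\Omega$,*

$$\sup_{\Sigma>0}\Delta(\hat\Omega)\ge-\frac{r(r^2-1)}3$$

*in the model $x_i\sim\mathcal N_p(0,\Sigma)$.*

*(b) Let $n\ge p$, and let $\mathcal F$ be the class of centered distributions with a density and finite fourth moments. For every estimator depending only on $S$,*

$$\sup_{\mathcal F}\Delta(\hat\Omega)\ge\inf_{S>0}\|\hat\Omega(S)S-nI_p\|^2\ge0 .$$

Theorems 4.1(a) and 4.2(a) give the exact value

$$\inf_{\hat\Omega}\ \sup\ \Delta(\hat\Omega)=-\frac{r(r^2-1)}3,$$

where the supremum runs over any class of models (1.1) in general position that contains the Gaussian ones. The infimum is attained by $\hat\Omega^*$.

### 4.2 Data-driven coefficients

A fixed $c$ cannot exploit a favorable spectrum, which suggests minimizing $J(c)$. The difficulty is that Theorem 2.1 no longer applies to a random $c$. Moreover, $\mathrm{tr}\{D_m\Omega S\}$ can be very large when $\Sigma$ is ill conditioned or the data have heavy tails. We therefore choose $c$ so that each observation has little influence on it, and has no influence when its contribution to that trace cannot be controlled.

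Let $n\ge p\ge2$, and put

$$u=p^{1/12},\qquad \ell=p/u^3,\qquad \rho=p^2/u .$$

The coefficients are built in three steps.

1. Truncate the sample by setting $x_i^\circ=x_i\mathbf 1\{\|x_i\|^2\le pu\}$. Let $\bar P_m^\circ$ be the averaged projectors of this sample. Let $\Gamma^\circ$ be the Gram matrix of the $p-1$ matrices $\bar P_m^\circ-(m/p)I_p$, and set
$$\tilde c=(\Gamma^\circ+\rho I_{p-1})^{-1}b .$$

2. Let $M$ be the number of indices with $x_i^\circ=0$. Let $N$ be the smallest size of a set $A$ such that $\sum_{i\notin A}x_i^\circ x_i^{\circ\top}$ has an eigenvalue smaller than $p/u$. Set
$$\chi=\min(1,N/\ell)\,(1-M/\ell)_+ .$$

3. Set $\hat c=(1-\chi)c^*+\chi\tilde c$, and let $\hat\Omega^{\rm ad}$ be (2.3), computed from the original sample, with $c=\hat c$.

Measuring stability by a number of deletions is an idea from differential privacy; see Dwork and Lei [8].

**Theorem 4.3.** *(a) Assume (1.1) with $V=1$, general position and $n\ge p\ge2$. Then*

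$$\Delta(\hat\Omega^{\rm ad})\le-\frac{p(p^2-1)}3+25\,(n/p)^{3/2}\,p^{35/12}.$$

*(b) Let $p\to\infty$ and $n/p\to\gamma\in(1,\infty)$. Suppose that $x_i=\Sigma^{1/2}z_i$, where the entries of the $z_i$ are i.i.d. from a fixed nonatomic sub-Gaussian law with mean $0$ and variance $1$. Suppose that the eigenvalues of $\Sigma=\Sigma_p$ stay in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Then, for every bounded continuous $f:[0,\infty)\to\mathbb R$,*

$$R(\hat\Omega^{\rm ad})\le R\big(f(S/n)\big)+o(p^3).$$

The proof is in Appendices A.2 and A.3.

For bounded $n/p$, part (a) gives exact domination once $p$ exceeds a threshold that depends neither on $\Sigma$ nor on the distributions. The gain is optimal to first order, by Theorem 4.2(a). The constants have not been optimized, so the threshold they give is very large. Below it one can use $\hat\Omega^*$.

In part (b), $f$ may be chosen with knowledge of the limiting spectrum of $\Sigma_p$, as the oracle functions of nonlinear shrinkage are [16, 17]. The estimator $\hat\Omega^{\rm ad}$ does not depend on $f$.

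## 5 Examples

### 5.1 Haff and Dey type estimators

For $n\ge p$, the estimators

$$nS^{-1}+c\,\frac{I_p}{\mathrm{tr}\,S}\qquad\text{and}\qquad nS^{-1}+c\,\frac{S}{\mathrm{tr}\{S^2\}}$$

improve on $nS^{-1}$ in Wishart mixtures when $0<c<2(p-1)$, by [4]. Both satisfy $\|\hat\Omega S-nI_p\|^2\ge c^2/p$. By Theorem 4.2(b), for every $c\ne0$, each is strictly worse than $nS^{-1}$ under some density.

A distribution-free version of the first is obtained by replacing $S/\mathrm{tr}\,S$ with the spatial sign matrix

$$\bar P_1=\frac1n\sum_{i=1}^n\frac{x_ix_i^\top}{\|x_i\|^2}.$$

For any $n$ and $p$, in general position, $\|D_1\|^2\le(r-1)/r$. Theorem 2.1 then gives

$$\Delta\big(a^*S^++c\,\mathcal G(D_1)\big)\le-c\,(2r-c)\,\frac{r-1}r .$$

For $r\ge2$, domination holds when $0<c<2r$.

### 5.2 Scale mixtures of Wishart matrices

Suppose, as in [4], that only $S$ is observed, with $S\mid V\sim\mathcal W_p(n,V\Sigma)$ and $E[V]=\mu_1$ known. Draw $U$ uniformly among $n\times r$ matrices with orthonormal columns. The rows of $UL^{1/2}H_1^\top$ follow (1.1) with mixing variable $V/\mu_1$ and matrix $\mu_1\Sigma$. By Theorem 4.1 and Jensen's inequality, the estimator $\mu_1E[\hat\Omega^*\mid S]$ of $\Sigma^{-1}$ improves on $\mu_1a^*S^+$ by at least $\mu_1^2\,r(r^2-1)/3$.

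### 5.3 Size of the gain

For Gaussian data with $n\ge p$,

$$R(nS^{-1})=nE\|\Omega x_1x_1^\top-I_p\|^2=n(\mathrm{tr}\,\Sigma\ \mathrm{tr}\,\Omega+p).$$

At $\Sigma=I_p$ this equals $np(p+1)$, and $\hat\Omega^*$ removes at least the fraction $(p-1)/(3n)$ of it. Taking $f=1$ in Theorem 4.3(b) shows that the fraction removed by $\hat\Omega^{\rm ad}$ tends to one when $n/p\to\gamma\in(1,\infty)$.

## 6 Concluding remarks

Under $L_2$, the largest improvement on $a^*S^+$ that can be guaranteed is the same in the Gaussian model as in the nonparametric model of samples in general position. This holds for all $n$ and $p$. The reason is that a projector onto a subsample fixes the observations that define it and is independent of the others, so integration by parts is not needed.

The results concern the inverse second moment matrix, which is the precision matrix when the mean is known to be zero. We have not treated centering by the sample mean, the losses $L_k$ with $k\ne2$, or data-driven coefficients when $n<p$. The estimator $\hat\Omega^{\rm ad}$ is explicit, but we do not give an efficient algorithm for it.

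## Appendix

### A.1 Proof of Theorem 4.2

We use an argument of Hunt-Stein type. Let $z$ have a density, finite fourth moments and $E[zz^\top]=I_p$. Let $Z$ be the $n\times p$ matrix whose rows $z_i^\top$ are independent copies of $z^\top$. Write $Z=UT^\top$, where $U^\top U=I_r$ and $T$ is $p\times r$, with $T_{ij}=0$ for $i<j$ and $T_{jj}>0$. Put

$$\beta=\|E[T^\top T]-a^*I_r\| .$$

**Lemma A.1.** *Let $x_i=gz_i$, so that $\Omega=(gg^\top)^{-1}$. For every $\varepsilon>0$, there is a compactly supported prior on invertible matrices $g$ for which $B=E[\Omega\mid S]$ satisfies*

$$E\|(B-a^*S^+)S\|^2\le\beta^2+\varepsilon .$$

*Proof.* The group $\mathcal T$ of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore satisfies Reiter's condition (see [3]): there are compactly supported probability measures $\pi_\nu$ on $\mathcal T$ such that, for $t\sim\pi_\nu$ and each fixed $h\in\mathcal T$, the total variation distance between the laws of $th$ and $t$ tends to zero as $\nu\to\infty$.

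Take $g=Ot$, where $O$ is Haar orthogonal, $t\sim\pi_\nu$, and $O,t,Z$ are independent. Complete $T$ to $\bar T\in\mathcal T$ with the last $p-r$ columns of $I_p$. The matrix $Y=gT$ is a function of $(O,t\bar T)$, and

$$S=YY^\top,\qquad Y^\top\Omega Y=T^\top T .$$

The joint law of $(\Omega,S)$ is invariant under simultaneous orthogonal conjugation, so $B$ has an orthogonally equivariant version. That version commutes with every orthogonal matrix fixing $S$, hence with $S$. Consequently $\|BS\|=\|Y^\top BY\|$, and

$$E\|Y^\top BY\|^2=E\,\mathrm{tr}\{BSBS\}=E\,\mathrm{tr}\{BS\Omega S\}=E\big\langle Y^\top BY,\ E[T^\top T\mid t\bar T]\big\rangle .$$

The Cauchy-Schwarz inequality gives

$$E\|BS\|^2\le E\big\|E[T^\top T\mid t\bar T]\big\|^2. \tag{A.1}$$

By dominated convergence, the total variation distance between the law of $(T,t\bar T)$ and the product law of $(T,t)$ tends to zero. Hence $E[\phi(T)\mid t\bar T]\to E[\phi(T)]$ in mean square for bounded $\phi$. This extends to square integrable $\phi$, since conditional expectation is a contraction. The right side of (A.1) therefore tends to $\|E[T^\top T]\|^2$.

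Finally, $E\,\mathrm{tr}\{BS\}=E\,\mathrm{tr}\{T^\top T\}=a^*r$, so

$$E\|(B-a^*S^+)S\|^2=E\|BS\|^2-a^{*2}r,\qquad \beta^2=\|E[T^\top T]\|^2-a^{*2}r .$$

Taking $\nu$ large proves the lemma. $\square$

For an estimator depending only on $S$, the prior average of $\Delta(\hat\Omega)$ equals

$$E\|(\hat\Omega-B)S\|^2-E\|(a^*S^+-B)S\|^2. \tag{A.2}$$

*Proof of (a).* Take $z$ standard Gaussian. By sufficiency, $B=E[\Omega\mid x_1,\dots,x_n]$, so (A.2) holds for every estimator. By the Bartlett decomposition, the entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{n-j+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$. Thus $E[T^\top T]=\mathrm{diag}(n+p+1-2j)$, and

$$\beta^2=\sum_{j=1}^r(r+1-2j)^2=\frac{r(r^2-1)}3 .$$

Lemma A.1 and (A.2) give the claim.

*Proof of (b).* We first show that $\beta$ can be arbitrarily small. Fix $\theta,\eta\in(0,1)$. Let $\xi$ be Bernoulli with mean $\theta$, let $e$ be uniform on the $2p$ signed coordinate vectors, and let $w$ be standard Gaussian, all independent. Put

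$$z=v^{-1/2}\Big[\xi\big(\sqrt{p/\theta}\;e+\eta^2w\big)+(1-\xi)\,\eta w\Big],\qquad v=1+\theta\eta^4+(1-\theta)\eta^2 .$$

Then $E[zz^\top]=I_p$, and the law of $gz$ belongs to $\mathcal F$ for every invertible $g$. Since $E[TT^\top]=nI_p$, we have $\beta\le E\|T^\top T-TT^\top\|$. Let $K=\sum_i\xi_i$, and let $\eta\to0$ with the other variables fixed.

- If $K=0$, then $T\to0$.
- If $K=1$, let the large entry be in row $i$ and column $j$ of $Z$. All other columns tend to zero. The first $j-1$ columns, divided by $\eta$, converge to a matrix whose $i$th row vanishes. This limit has full column rank almost surely, since $n-1\ge j-1$. Hence the projection of column $j$ on the span of the earlier columns tends to zero, and $T$ converges to a diagonal matrix.
- If $K\ge2$, we use $\|T^\top T-TT^\top\|\le2\|Z\|^2\to2Kp/\theta$.

The bound $2\|Z\|^2$ also provides an integrable majorant, so

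$$\limsup_{\eta\to0}\beta\le\frac{2p}\theta\,E[K(K-1)]\le2pn^2\theta .$$

Choosing $\theta$ and then $\eta$ small makes $\beta$ as small as we wish.

By Lemma A.1, for every $\varepsilon>0$ there is a prior on $\mathcal F$ with $E\|(B-nS^{-1})S\|^2\le\varepsilon^2$. Let $\kappa=\inf_{S>0}\|\hat\Omega(S)S-nI_p\|$. By the triangle inequality, (A.2) is at least $(\kappa-\varepsilon)_+^2-\varepsilon^2$. Let $\varepsilon\to0$. $\square$

### A.2 Proof of Theorem 4.3(a)

Here $r=p$, $a^*=n$ and $SS^+=I_p$. Let $\Gamma$ be the Gram matrix of $D_1,\dots,D_{p-1}$, so that $J(c)=c^\top\Gamma c-2b^\top c$. Define $J^\circ$ in the same way from $\Gamma^\circ$. Then $\tilde c$ minimizes $J^\circ(c)+\rho\|c\|^2$. Since $b_m\le p^2/4$,

$$\|\tilde c\|\le\|b\|/\rho\le u\sqrt p/4. \tag{A.3}$$

A superscript $(i)$ means that $x_i$ has been replaced by $0$ in steps 1 to 3. Thus $\hat c^{(i)}$ is independent of $x_i$.

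**Lemma A.2.** *For each $i$, $\|\hat c-\hat c^{(i)}\|_1\le5u^4$. Moreover, $\hat c=\hat c^{(i)}$ unless both $\|x_i\|^2\le pu$ and $S\ge(p/u)I_p$.*

*Proof.* Replacing one vector by $0$ changes each $P_A$ by a projector of rank at most one. Each matrix $\bar P_m^\circ-(m/p)I_p$ therefore changes by at most $1$ in trace norm, and its operator norm is always at most $1$. So each entry of the Gram matrix changes by at most $2$, and

$$\|\Gamma^\circ-\Gamma^{\circ(i)}\|_{\rm op}\le2p. \tag{A.4}$$

The resolvent identity and (A.3) give

$$\|\tilde c-\tilde c^{(i)}\|_1\le\sqrt p\cdot\frac{2p}\rho\cdot\frac{u\sqrt p}4=\frac{u^2}2 .$$

Next, $N^{(i)}\le N\le N^{(i)}+1$ and $|M-M^{(i)}|\le1$, so $|\chi-\chi^{(i)}|\le2/\ell=2u^3/p$. Also $\|\tilde c-c^*\|_1\le up/4+2p\le9up/4$. The first claim follows from

$$\hat c-\hat c^{(i)}=(\chi-\chi^{(i)})(\tilde c-c^*)+\chi^{(i)}(\tilde c-\tilde c^{(i)}).$$

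If $\|x_i\|^2>pu$, replacing $x_i$ by $0$ leaves the truncated sample unchanged. If $S$ has an eigenvalue smaller than $p/u$, then $N=N^{(i)}=0$, so $\hat c=\hat c^{(i)}=c^*$. $\square$

**Lemma A.3.** *Under the assumptions of Theorem 4.3(a),*

$$\Delta(\hat\Omega^{\rm ad})\le E[J(\hat c)]+\tfrac{25}2\,(n/p)^{3/2}p^{35/12}.$$

*Proof.* Since $Q_Ax_i=0$ for $i\in A$, we have $D_mx_i=D_{m,i}x_i$, where

$$D_{m,i}=\Big(1-\frac mp\Big)I_p-\binom nm^{-1}\sum_{|A|=m,\ i\notin A}Q_A .$$

This matrix does not depend on $x_i$, and its trace is $(p-m)\{1-(n-m)/n\}=b_m/n$. Hence

$$E[\hat c_m^{(i)}\,x_i^\top\Omega D_mx_i]=E[\hat c_m^{(i)}]\,b_m/n .$$

Summing over $i$ and $m$ gives

$$E[\mathrm{tr}\{\Psi_{\hat c}\Omega S\}-b^\top\hat c]=\sum_{i,m}E\Big[(\hat c_m-\hat c_m^{(i)})\Big(x_i^\top\Omega D_mx_i-\frac{b_m}n\Big)\Big]. \tag{A.5}$$

Suppose that $\hat c\ne\hat c^{(i)}$. By Lemma A.2, $\|D_mx_i\|^2\le pu$ and $\|\Omega\|_{\rm op}\le(u/p)\,\mathrm{tr}\{\Omega S\}$. Therefore

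$$|x_i^\top\Omega D_mx_i|\le u\,(x_i^\top\Omega x_i)^{1/2}\,(\mathrm{tr}\{\Omega S\})^{1/2}.$$

The sum over $i$ of the right side is at most $u\sqrt n\,\mathrm{tr}\{\Omega S\}$, whose mean is $un^{3/2}p$. The absolute value of (A.5) is thus at most

$$5u^4\big(un^{3/2}p+p^2/4\big)\le\tfrac{25}4\,(n/p)^{3/2}p^{35/12}.$$

Lemma 2.2, with $\mathrm{tr}\,\Psi_{\hat c}=0$, completes the proof. $\square$

It remains to bound $J(\hat c)$. If $\chi=0$, then $\hat c=c^*$. If $\chi>0$, fewer than $\ell$ observations were truncated. Repeating the argument for (A.4) then gives $\|\Gamma-\Gamma^\circ\|_{\rm op}\le2p\ell$. By the minimizing property of $\tilde c$, (A.3) and $\|c^*\|^2\le4p$,

$$\begin{aligned}
J(\tilde c)&\le J(c^*)+\rho\|c^*\|^2+2p\ell\big(\|c^*\|^2+\|\tilde c\|^2\big)\\
&\le J(c^*)+\frac{4p^3}u+\frac{8p^3}{u^3}+\frac{p^3}{8u}\ \le\ J(c^*)+\tfrac{25}2\,p^{35/12}.
\end{aligned}$$

Since $J$ is convex, the last bound also holds for $J(\hat c)$. Combining it with (4.2) and Lemma A.3 proves part (a). $\square$

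### A.3 Proof of Theorem 4.3(b)

We use the following consequence of the singular value bounds of Rudelson and Vershynin [19]. Fix $\theta<1$. Consider a $d\times d'$ matrix, with $d'\le\theta d$, whose entries are i.i.d. from a centered sub-Gaussian law of variance $1$. Then, outside an event of probability at most $C_0e^{-c_0d}$,

$$\text{all its singular values lie in }[c_0\sqrt d,\ C_0\sqrt d]. \tag{A.6}$$

The positive constants $c_0,C_0$ depend only on $\theta$ and the law. The random quantities below have moments of polynomial order in $p$, so events of exponentially small probability contribute $o(1)$ to their expectations.

The first step is that an averaged projector is close to a ridge filter. This was shown for random sketches by Dereziński, Liang, Liao and Mahoney [5]. We prove the version we need by a similar leave-one-out argument.

**Lemma A.4.** *Assume the setting of Theorem 4.3(b). Fix an integer $j\ge2$, and let $m=\lfloor p/j\rfloor$. Put*

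$$\tau=E[\mathrm{tr}\{\Sigma Q_{\{1,\dots,m-1\}}\}],\qquad \lambda=\tau\,(n-m+1)/m .$$

*Then $E\|\bar P_m-S(S+\lambda I_p)^{-1}\|^2=O(1)$. All limit points of $\lambda/n$ lie in $[\sigma_-(j-1)/2,\ \sigma_+(j-1)]$.*

*Proof.* The last claim follows from $\sigma_-\le\tau/(p-m+1)\le\sigma_+$ and $1/2\le(n-m+1)/n\le1$.

Let $|A|=m$, and let $X_A$ have rows $x_i^\top$, $i\in A$. Put $\tau_i=x_i^\top Q_{A\setminus\{i\}}x_i$, which has mean $\tau$. Its conditional variance given the other observations is $O(p)$. Its conditional mean $\mathrm{tr}\{\Sigma Q_{A\setminus\{i\}}\}$ changes by at most $\sigma_+$ when one observation is replaced. By the Efron-Stein inequality, this conditional mean also has variance $O(p)$. Hence $E(1-\tau_i/\tau)^2=O(1/p)$.

The columns of $X_A^+$ are $Q_{A\setminus\{i\}}x_i/\tau_i$, and $P_A=X_A^+X_A$. Therefore

$$F_A:=P_A-\frac1\tau\sum_{i\in A}Q_{A\setminus\{i\}}x_ix_i^\top=X_A^+\,\mathrm{diag}(1-\tau_i/\tau)\,X_A .$$

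By (A.6), the condition number of $X_A$ is bounded outside an exponentially small event. On that event we use $\|F_A\|\le\sqrt m+\mathrm{tr}\,S/\tau$. It follows that $E\|F_A\|^2=O(1)$.

Let $\bar F$ be the average of the $F_A$. Since

$$\sum_{|A|=m}\sum_{i\in A}Q_{A\setminus\{i\}}x_ix_i^\top=\sum_{|A'|=m-1}Q_{A'}S,$$

we obtain $\bar P_m=(I_p-\bar P_{m-1})S/\lambda+\bar F$. Equivalently,

$$(I_p-\bar P_{m-1})(I_p+S/\lambda)=I_p+(\bar P_m-\bar P_{m-1})-\bar F. \tag{A.7}$$

Averaging nested projectors over orderings shows that

$$\|\bar P_{m'}-\bar P_m\|^2\le|m'-m|. \tag{A.8}$$

Multiply (A.7) on the right by the contraction $(I_p+S/\lambda)^{-1}$ and use (A.8) twice. This gives $\|\bar P_m-S(S+\lambda I_p)^{-1}\|\le2+\|\bar F\|$. $\square$

*Reduction to fixed coefficients.* By (A.6), there is a constant $C$ such that $\|S\|_{\rm op}\le Cn$ outside an exponentially small event. For large $p$, this bound implies that no observation is truncated.

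Next apply (A.6) to each subsample obtained by deleting $\lceil\ell\rceil$ observations. There are at most $n^{\lceil\ell\rceil}=e^{o(p)}$ such subsamples, and $p/u=o(n)$. A union bound gives $N\ge\ell$ outside an exponentially small event.

Outside these events, $\chi=1$ and $\Gamma^\circ=\Gamma$, so $\hat c$ minimizes $J(c)+\rho\|c\|^2$. By Lemma A.3 and Theorem 2.1, for deterministic $c$ of polynomial size,

$$\begin{aligned}
R(\hat\Omega^{\rm ad})&\le R(nS^{-1})+E[J(c)]+\rho\|c\|^2+o(p^3)\\
&=E\|nI_p+\Psi_c-\Omega S\|^2+\rho\|c\|^2+o(p^3).
\end{aligned}$$

Let $\Pi$ be the orthogonal projection onto matrices of trace zero, so that $D_m=\Pi\bar P_m$. Since $E(\mathrm{tr}\{\Omega S\}-np)^2/p=O(n)$,

$$R(\hat\Omega^{\rm ad})\le E\|\Psi_c-\Pi(\Omega S)\|^2+\rho\|c\|^2+o(p^3). \tag{A.9}$$

*Choice of the coefficients.* It suffices to prove the claim along a further subsequence of any given subsequence. By a diagonal argument, we may assume that for each $j\ge2$ the ratio $\lambda/n$ in Lemma A.4 converges to some $\lambda_j>0$. The lemma also gives $\lambda_j\to\infty$.

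The functions $1$ and $x/(x+\lambda_j)$, $j\ge2$, span a dense subspace of the continuous functions on $[0,C]$. Indeed, suppose that a signed measure $\mu$ annihilates them. Then $\zeta\mapsto\int(1+\zeta x)^{-1}\mu(dx)$ is analytic near $0$ and vanishes at the points $1/\lambda_j\to0$. All moments of $\mu$ therefore vanish, and $\mu=0$.

Given $\varepsilon>0$, choose $j_0$ and $\alpha_1,\dots,\alpha_{j_0}$ such that

$$\sup_{0\le x\le C}\Big|xf(x)-\alpha_1-\sum_{j=2}^{j_0}\alpha_j\frac x{x+\lambda_j}\Big|\le\varepsilon .$$

Put $m_j=\lfloor p/j\rfloor$ and $h=\lfloor p/\sqrt u\rfloor$. For large $p$, define

$$c_m=\frac nh\sum_{j=2}^{j_0}\alpha_j\,\mathbf 1\{m_j\le m<m_j+h\}.$$

Then $\rho\|c\|^2=O(p^3/\sqrt u)=o(p^3)$. By (A.8),

$$\Big\|\Psi_c-n\sum_{j=2}^{j_0}\alpha_jD_{m_j}\Big\|=O(n\sqrt h)=o(p^{3/2}).$$

Together with Lemma A.4 and $\Pi I_p=0$, this yields

$$\big(E\|\Psi_c-\Pi(f(S/n)S)\|^2\big)^{1/2}\le\varepsilon n\sqrt p+o(p^{3/2}).$$

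Since $\Pi$ is a contraction, (A.9) and the triangle inequality give

$$R(\hat\Omega^{\rm ad})\le\Big(R\big(f(S/n)\big)^{1/2}+\varepsilon n\sqrt p+o(p^{3/2})\Big)^2+o(p^3).$$

Finally, $R(f(S/n))=O(E\|S\|^2)=O(p^3)$, and $\varepsilon$ is arbitrary. $\square$
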